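# Sample Complexity of Data Informativity for Autoregressive Systems with Overestimated Lag and Gaussian Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine how many samples the informativity approach to output-feedback synthesis needs when only an upper bound $l$ on the lag of a fixed autoregressive plant is known. The disturbance is white and Gaussian, and the designer describes it by any set chosen independently of its realization. For every plant, input and nonzero noise level, stabilization of all consistent models requires of the order of $l^2/\ln^2 l$ samples, and of the order of $l^2$ samples if the set is convex. Both orders are attained in a stable experiment with white Gaussian excitation and known noise covariance. For a scalar disturbance, the leading constant of the first bound is exact.

## I. INTRODUCTION

In this paper, we study the limits of data-driven controller synthesis for the autoregressive (AR) plant

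$$A(q^{-1})y(t)=B(q^{-1})u(t)+B_ww(t), \tag{1}$$

where $y$ is the measured output, $u$ is the control input and $w$ is the disturbance. In the *informativity approach* [3], the designer specifies a set which should contain the recorded disturbance. One controller must then work for every model that explains the data with a disturbance from this set.

For sets given by a quadratic matrix inequality (QMI) [4], synthesis methods for (1) were derived in [5]–[7]. Kristović, Jokić and Lazar [1] removed a restriction on the order of the plant and obtained linear matrix inequalities (LMIs) which are necessary and sufficient for dissipativity or $H_2$ performance with a common quadratic certificate. An extension appears in [2]. According to [1, Remark IV.3], an upper bound $l$ on the lag suffices, possibly at the cost of conservatism. This raises two questions:

- *i)* How many samples does the overestimate cost?
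- *ii)* How much of this cost can a better synthesis method or a better disturbance set remove?

The closest result known to us is [8, Proposition 2]. It shows that, for noiseless single-input single-output data, an overparameterized consistent set contains a model with an unstable common factor. Such factors are also used in [8, Section V-A] to bound the tolerable noise energy of particular records. We use the same obstruction. Existing sample complexity results concern other settings:

- Worst-case identification under amplitude bounds needs exponentially long experiments [9]. Sets which encode whiteness [10] lead to polynomial lengths [11].
- The set-membership rates in [12] assume state measurements and bounded disturbances.
- The lower bounds in [13] concern specially constructed plants.

To the best of our knowledge, the sample complexity optimized over all disturbance sets has not been determined. Suppose that $w$ is white and Gaussian, and that the set is chosen independently of its realization. Let the set miss the disturbance with probability at most $\alpha$, and let synthesis fail with probability at most $\beta$, where $2\alpha+\beta<1$. For a fixed plant and $l\to\infty$ we obtain the following least numbers of samples, where $\tau_\alpha$ is the upper $\alpha$-quantile of the standard normal law.

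| Disturbance sets | Least number of samples |
|---|---|
| convex | $\Theta(l^2)$ |
| arbitrary | $\Theta(l^2/\ln^2l)$ |
| arbitrary, scalar $w$ | $(2+o(1))(\tau_\alpha+\tau_\beta)^2\,l^2/\ln^2l$ |

The lower bounds hold for every input and every nonzero noise level, although the number of parameters is only linear in $l$. The upper bounds assume known noise covariance and a stable experiment with white Gaussian excitation. The order $l^2$ is attained by an energy bound with a common quadratic storage function, which is the setting of [1]. Convex alternatives, such as pointwise bounds, Frobenius norm bounds [14] or cross-covariance bounds [6] with exogenous instruments, therefore gain at most a constant factor. Arbitrary sets gain a factor of exact order $\ln^2l$.

Two classical facts guide the proofs (see, e.g., [15]). All-pass filters preserve Gaussian white noise, and the logarithmic integral of a spectrum measures the innovation variance. We need sharp forms of both for polynomial filters whose degree grows with the record.

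*Notation.* We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms, $\dagger$ for the pseudo-inverse and $\mathrm{col}$ for vertical stacking. The indeterminate $\xi$ stands for the delay $q^{-1}$, and $\int$ is the mean over $|\xi|=1$. For $F=\sum F_j\xi^j$ with real matrix coefficients, we put

$$F^*(\xi)=F(1/\xi)^\top,\quad \langle F,G\rangle=\sum_j\operatorname{tr}F_jG_j^\top,\quad \|F\|_2^2=\langle F,F\rangle,\quad \|F\|_\infty=\max_{|\xi|=1}\|F(\xi)\|.$$

A rational matrix is *stable* if it has no pole in $|\xi|\le1$. We abbreviate $F(q^{-1})e$ to $Fe$. The standard normal distribution function is $\Phi$, so that $\Phi(\tau_\alpha)=1-\alpha$. The symbol $\tilde O$ hides fixed powers of $\ln l$.

## II. PRELIMINARIES

This section collects the tools used in the proofs.

### A. Gaussian distributions

**Lemma II.1.** *The total variation distance from $\mathcal N(0,I_N)$ to $\mathcal N(0,T)$ is at most $2\|T-I\|_F$. For $T=\lambda^2I$ with $\lambda\ge1$, it is at most $\sqrt{N/2}\,\ln\lambda$.*

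*Proof:* Pinsker's inequality [16] bounds the distance by $\sqrt{\mathrm{KL}/2}$, with the divergence taken in either direction. For the first claim we may assume $\|T-I\|_F\le1/2$. The eigenvalues $\mu_i$ of $T$ then give $\mathrm{KL}=\frac12\sum(\mu_i-1-\ln\mu_i)\le\frac12\|T-I\|_F^2$. For the second claim, $\mathrm{KL}=\frac N2(\lambda^{-2}-1+2\ln\lambda)\le N\ln^2\lambda$. ∎

We also use the Poincaré inequality $\operatorname{Var}f\le\mathbb E|\nabla f|^2$ for a polynomial $f$ of a standard Gaussian vector [16].

### B. Random polynomials

**Lemma II.2.** *Let $\pi$ be a scalar Laurent polynomial supported on $D\ge3$ consecutive powers. Let its coefficients be polynomials of degree at most two in a Gaussian vector. If $\mathbb E|\pi(\xi)|^2\le\sigma^2$ for all $|\xi|=1$, then $(\mathbb E\|\pi\|_\infty^4)^{1/4}=O(\sigma\ln D)$.*

*Proof:* By Bernstein's inequality for the derivative, $\|\pi\|_\infty$ is at most twice the maximum of $|\pi|$ over $7D$ equally spaced points. Hypercontractivity [17] states that $\|f\|_{L^a}\le(a-1)\|f\|_{L^2}$ for $a\ge2$ and real Gaussian polynomials $f$ of degree at most two. The maximum therefore has $L^a$ norm at most $2(7D)^{1/a}a\sigma$. Take $a=\max(4,\ln D)$. ∎

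### C. Polynomials with a prescribed zero

The next result is the existence part of the solution by Lachance, Saff and Varga [18] of a problem of Halász.

**Theorem II.3.** *For each $k\ge1$ there is a real polynomial $c$ of degree $k$ with $c(0)=1$, $c(1)=0$ and $\|c\|_\infty=\lambda_k:=\big(\cos\frac{\pi}{2k+2}\big)^{-(k+1)}$.*

The product formula for the cosine gives $-\ln\cos x\le\frac{x^2/2}{1-4x^2/\pi^2}$ for $|x|<\pi/2$. Hence

$$\ln\lambda_k\le\frac{\pi^2}{8k}. \tag{2}$$

## III. PROBLEM DEFINITION

### A. The plant, the models and the controller

In (1), let $y(t)\in\mathbb R^p$, $u(t)\in\mathbb R^m$ and $w(t)\in\mathbb R^{m_w}$. The matrix $B_w$ is known and has full column rank. The unknown polynomial matrix $R:=(A\ \ {-B})$ has degree at most $l_0$, with $A(0)=I$.

The designer uses the lag bound $l=l_0+k$, where $k\ge1$. A *model* is a polynomial matrix $R'=(A'\ \ {-B'})$ of degree at most $l$ with $A'(0)=I$.

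A *controller* $C(q^{-1})u=D(q^{-1})y$ is represented by a polynomial matrix $L=(-D\ \ C)$ of any degree, with $C(0)=I$ and $D(0)=0$. It *stabilizes* $R'$ if

$$H_{R',L}:=\mathrm{col}(R',L)^{-1}\mathrm{diag}(B_w,I_m)$$

is stable. For $m_w=p$ this is internal stability. In general it is stability on the subspace reachable by $(u,w)$, as in [1].

The performance output is $z=Z(q^{-1})\,\mathrm{col}(q^{-1}y,u)+\tilde Dw$, where $Z$ is a fixed polynomial matrix.

### B. Assumptions regarding the data

The signals $u$ and $y$ are recorded for $-l\le t<N$. We put $W:=(w(0)\ \cdots\ w(N-1))$.

**Assumption III.1.** Equation (1) holds for $t\ge-k$, with independent $w(t)\sim\mathcal N(0,I)$. □

Any positive definite covariance, however small, can be absorbed into $B_w$. The input is unrestricted and may depend on $w$. Only the upper bounds use the next assumption.

**Assumption III.2.** The input is generated by $L_e(q^{-1})\,\mathrm{col}(y,u)=\sigma_rr$, where $L_e$ is a fixed controller and $\sigma_r>0$. The recorded excitation $r$ is i.i.d. $\mathcal N(0,I_m)$ and independent of $w$. The polynomial $\phi:=\det\mathrm{col}(R,L_e)$ has no zero in $|\xi|\le1$, and the loop is in steady state. □

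If $A^{-1}$ is stable, this includes the open-loop experiment $u=\sigma_rr$.

### C. The disturbance model and the consistent set

A *disturbance model* is a Borel set $\mathcal W\subseteq\mathbb R^{m_w\times N}$. It may depend on $l$, on $N$, on the plant, and measurably on random variables independent of $w$, such as $r$. The QMI sets of [1], when fixed before the experiment, are convex disturbance models.

The *consistent set* $\Sigma$ consists of the models $R'$ for which

$$R'(q^{-1})\,\mathrm{col}(y,u)(t)=B_wv(t),\qquad0\le t<N, \tag{3}$$

holds with $V:=(v(0)\ \cdots\ v(N-1))\in\mathcal W$.

### D. The sample complexity problem

Fix $\alpha,\beta>0$ with $\alpha+\beta<1$, and put $\kappa_0:=2(\tau_\alpha+\tau_\beta)^2$. We call $\mathcal W$ *adequate* if

- *i)* $\mathbb P(W\notin\mathcal W)\le\alpha$;
- *ii)* on an event of probability at least $1-\beta$, some controller stabilizes all models in $\Sigma$.

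**Problem III.3.** For a given plant and experiment, determine the least $N$ for which there is *a)* an adequate disturbance model, or *b)* an adequate convex one. We denote these numbers by $N_{\rm all}(l)$ and $N_{\rm cvx}(l)$. □

## IV. SAMPLE COMPLEXITY

### A. Lower bounds

**Lemma IV.1.** *Let Assumption III.1 hold. Let $c$ be a real polynomial of degree at most $k$, with $c(0)=1$ and a zero in $|\xi|\le1$. Obtain $V_c$ from $W$ by replacing the first channel $w_1$ with $c(q^{-1})w_1$. Then every adequate $\mathcal W$ satisfies $\mathbb P(V_c\in\mathcal W)\le\beta$.*

*Proof:* Let $b$ be the first column of $B_w$ and $b^\sharp$ the first row of $B_w^\dagger$. Then

$$R_c:=\big(I+(c-1)bb^\sharp\big)R$$

is a model, and it satisfies (3) with $V=V_c$. Thus $V_c\in\mathcal W$ implies $R_c\in\Sigma$.

Now drive $R_c$ from rest by a unit impulse in its first disturbance channel. Since $b^\sharp R_c=c\,b^\sharp R$, the signal $b^\sharp R(q^{-1})\,\mathrm{col}(y,u)$ has generating function $1/c$, whatever the input is. This signal is not square summable, so neither is $\mathrm{col}(y,u)$. Hence no controller stabilizes $R_c$. ∎

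The last argument applies to every input sequence, so nonlinear and adaptive controllers also fail on $R_c$. Moreover, the trajectories of $R_c$ from rest are trajectories of (1) with another disturbance. The projection onto the reachable subspace in [1] therefore retains the offending mode.

Let $W_\lambda$ denote $W$ with its first row multiplied by $\lambda$.

**Theorem IV.2.** *Let Assumption III.1 hold, and let $\mathcal W$ be adequate.*

- *i) If $0<\kappa<\kappa_0$, then $N>\kappa k^2/\ln^2k$ for all $k$ beyond a bound depending only on $\alpha,\beta,\kappa$.*
- *ii) If $\mathcal W$ is convex and $2\alpha+\beta<1$, then $N\ge\frac{32}{\pi^4}(1-2\alpha-\beta)^2k^2$.*
- *iii) If also $\mathbb P(W_\lambda\notin\mathcal W)\le\alpha$ for some $\lambda>1$, then $N\ge\frac1{36}(1-\alpha-\beta)^2\lambda^{2k}$.*

Statement *iii)* shows that the cost is exponential if the noise level of one channel is known only up to a fixed factor.

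*Proof of Theorem IV.2:* We first construct a nearly all-pass polynomial. For $\lambda>1$ define

$$\Lambda:=\sum_{j=1}^k\lambda^{2j},\qquad h(\xi):=1-\frac1\Lambda\sum_{j=1}^k\lambda^j\xi^j,\qquad c(\xi):=h(\xi)\frac{1-\lambda\xi}{1-\xi/\lambda}.$$

Since $h(\lambda)=0$, the function $c$ is a polynomial of degree $k$. It satisfies $c(0)=1$, $c(1/\lambda)=0$, and $|c|=\lambda|h|$ on the unit circle. Also, $\|h-1\|_2^2=1/\Lambda$ and $\|h-1\|_\infty\le1$.

The first row of $V_c$ has covariance $\lambda^2T$, where $T$ is the $N\times N$ Toeplitz matrix with symbol $|h|^2$. We have

$$\|T-I\|_F^2\le N\big\||h|^2-1\big\|_2^2\le9N/\Lambda.$$

The other rows are independent of the first, and $\mathcal W$ is independent of $w$. Lemmas II.1 and IV.1 thus give

$$\beta\ge\mathbb P(W_\lambda\in\mathcal W)-6\sqrt{N/\Lambda}. \tag{4}$$

Since $\Lambda\ge\lambda^{2k}$, this proves *iii)*.

For *i)*, suppose that $N\le N_1:=\lfloor\kappa k^2/\ln^2k\rfloor$, and take $\lambda=k^{1/(2k)}$. Then

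$$\Lambda=\frac{k-1}{1-\lambda^{-2}}\ge\frac{k(k-1)}{\ln k},$$

so $N_1/\Lambda\to0$. Regard $\mathcal W$ as the acceptance region of a possibly randomized test of level $\alpha$, which receives $N_1$ columns and ignores the last $N_1-N$. By the Neyman–Pearson lemma, the acceptance probability under $W_\lambda$ is smallest for the test that thresholds the energy of the first row. By the central limit theorem, its threshold is $N_1+(\tau_\alpha+o(1))\sqrt{2N_1}$. Consequently,

$$\mathbb P(W_\lambda\in\mathcal W)\ge\Phi\big(\tau_\alpha-\sqrt{2N_1}\ln\lambda\big)-o(1)=\Phi\big(\tau_\alpha-\sqrt{\kappa/2}\big)-o(1).$$

The limit exceeds $\Phi(-\tau_\beta)=\beta$, which contradicts (4) for large $k$.

For *ii)*, take $c$ from Theorem II.3. The covariance $T_c$ of the first row of $V_c$ satisfies $T_c\preceq\lambda_k^2I$. Let $G$ be an independent centered Gaussian matrix whose first row has covariance $\lambda_k^2I-T_c$ and whose other rows vanish. Both $V_c+G$ and $V_c-G$ are distributed as $W_{\lambda_k}$. If both belong to $\mathcal W$, then so does their midpoint $V_c$. Therefore

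$$\beta\ge1-2\,\mathbb P(W_{\lambda_k}\notin\mathcal W)\ge1-2\alpha-\sqrt{2N}\ln\lambda_k.$$

Inequality (2) finishes the proof. ∎

**Remark IV.3.** Suppose that $m_w=p$ and that the boundary of $\mathcal W$ is a null set, as it is for convex sets. Then Theorem IV.2 remains true, for linear controllers, when $\Sigma$ is restricted to controllable models. Indeed, $V_c$ has a density, so $V_c\in\mathcal W$ almost surely implies that $\Sigma$ contains a neighborhood of $R_c$. After slightly rescaling the argument of $c$, we may assume that its zero lies in $|\xi|<1$. For any $L$, the resulting zero of $\det\mathrm{col}(R_c,L)$ stays in the disk under small perturbations of $R_c$, and controllable models are dense. □

### B. The residuals of consistent models

For the upper bounds we must control all consistent models at once. Let Assumptions III.1 and III.2 hold. The plant and the experiment are fixed, and $l\to\infty$. With $e:=\mathrm{col}(w,r)$ we have

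$$\mathrm{col}(y,u)=He,\qquad H:=\mathrm{col}(R,L_e)^{-1}\mathrm{diag}(B_w,\sigma_rI).$$

Let $l^{3/2}\le M\le N\le l^3$, and define

$$\mathcal I:=\{N-M,\dots,N-1\},\qquad n:=l+\lceil\sqrt l\,\rceil,\qquad\eta:=(\ln l)^2\sqrt{l/M}.$$

For polynomial matrices $F,G$, define the sampling error

$$\mathcal E(F,G):=\frac1M\sum_{t\in\mathcal I}(Fe)(t)\,(Ge)(t)^\top-\sum_jF_jG_j^\top.$$

Put $\Gamma_j:=\mathcal E(I,\xi^jI)$ and $\Gamma:=\sum_{j=0}^{2n}\Gamma_j\xi^j$. Then $\operatorname{tr}\mathcal E(I,F)=\langle\Gamma,F\rangle$ for square $F$ of degree at most $2n$.

**Lemma IV.4.** *We have $\mathbb E\|\Gamma\|_2^2=O(l/M)$. For deterministic scalars $|a_j|\le2$,*

$$\mathbb E\Big\|\sum_{j=0}^{2n}a_j\Gamma_j\xi^j\Big\|_\infty^4=o(\eta^4). \tag{5}$$

*With probability tending to one, all $F,G$ of equal size and degree at most $2n$ satisfy*

$$|\operatorname{tr}\mathcal E(F,G)|\le\eta\|F\|_2\|G\|_2. \tag{6}$$

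*Proof:* For a fixed matrix entry, the variables $\Gamma_0,\Gamma_1,\dots$ are centered and uncorrelated, with variance at most $2/M$. This proves the first claim and, by Lemma II.2, also (5).

By symmetry of the form and the Cauchy–Schwarz inequality, it suffices to prove (6) for a single row $F=G=f$ with $\|f\|_2=1$. Let $\bar e$ equal $e$ on $\mathcal I$ and zero elsewhere. Parseval's identity gives

$$\frac1M\sum_{t\in\mathbb Z}|(f\bar e)(t)|^2=\int f\bar gf^*,\qquad\bar g:=\frac1M\sum_{|j|\le2n}\sum_t\bar e(t)\bar e(t-j)^\top\xi^j.$$

The argument for (5) shows that $\|\bar g-I\|_\infty=o(\eta)$ in probability.

The signal $f\bar e$ differs from the restriction of $fe$ to $\mathcal I$ only at the first $2n$ instants of $\mathcal I$ and at the $2n$ instants after it. In each place the difference is, up to sign, part of the convolution of $f$ with a fixed segment of $2n$ samples of $e$. Its $\ell_2$ norm is at most the supremum norm of the polynomial whose coefficients are that segment. By Lemma II.2 this is $O(\sqrt l\ln l)=o(\eta\sqrt M)$ in probability. These bounds do not depend on $f$, so the triangle inequality gives (6). ∎

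Let $\mathcal F$ be the space of rows $aH$, where $a$ is a polynomial row of degree at most $l$. For $f\in\mathcal F$, the row $\phi f$ is a polynomial of degree at most $l+O(1)$. The Taylor coefficients of $1/\phi$ decay geometrically. Hence, for a fixed $\theta<1$ and uniformly on $\mathcal F$,

$$\|f\|_\infty=O(\sqrt l)\|f\|_2,\qquad|f_j|=O(\theta^{j-l})\|f\|_2\quad(j\ge l). \tag{7}$$

**Lemma IV.5.** *With probability tending to one, the following statements hold.*

- *i) $\frac1M\sum_{t\in\mathcal I}|(fe)(t)|^2\ge\frac12\|f\|_2^2$ for all $f\in\mathcal F$.*
- *ii) For every pair $(R',V)$ satisfying (3), there is a stable $\Psi=I+\Delta$ with $R'H=(B_w\ \ 0)\Psi$ and $\mathrm{col}(v,r)=\Psi e$. The last $m$ rows of $\Delta$ vanish, and $\Delta(0)$ is strictly upper triangular.*
- *iii) If in addition $\frac1M\sum_{t\in\mathcal I}|v(t)|^2\le2m_w$, then truncating $\Psi$ at degree $n$ changes it by $O(l^{-10})$ in $\|\cdot\|_\infty$. It changes each $v(t)$, $0\le t<N$, by $O(l^{-10})$.*

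*Proof:* Let $f^\circ$ be the truncation of $f\in\mathcal F$ at degree $n$. By (7), $\|f-f^\circ\|_\infty=O(\theta^{\sqrt l})\|f\|_2$ and

$$|((f-f^\circ)e)(t)|\le O(\|f\|_2)\sum_{j>n}\theta^{j-l}|e(t-j)|.$$

The last sum has expectation $O(\theta^{\sqrt l})$. By Markov's inequality and a union bound over $0\le t<N$, both errors are at most $l^{-10}\|f\|_2$ for all $f$, with probability tending to one. Together with (6), this gives *i)*.

If a constant row $a$ satisfies $aB_w=0$, then (3) and *i)* imply $aR'H=0$. Thus $R'H=B_wF$ and $v=Fe$, where $F:=B_w^\dagger R'H$. Evaluation at $\xi=0$ gives $F(0)=\big(I\ \ \ \sigma_rB_w^\dagger(B(0)-B'(0))\big)$. So $\Psi:=\mathrm{col}(F,(0\ \ I))$ satisfies *ii)*. Under the hypothesis of *iii)*, statement *i)* gives $\|F\|_2=O(1)$, and the truncation bounds apply. ∎

For the truncated $\Psi$ and $v$, expanding the square and using $\operatorname{tr}\Delta(0)=0$ yields

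$$\frac1M\sum_{t\in\mathcal I}\big(|v(t)|^2-|w(t)|^2\big)=\|\Delta\|_2^2+2\langle\Gamma,\Delta\rangle+\operatorname{tr}\mathcal E(\Delta,\Delta). \tag{8}$$

The term $2\langle\Gamma,\Delta\rangle$ describes overfitting. It lets a model lower its residual energy and so conceal an unstable factor. The next construction cancels this term.

### C. A nonconvex disturbance model

Fix $\kappa>m_w\kappa_0$ and a number $\tau$ with

$$\tau_\alpha<\tau<\sqrt{\kappa/(2m_w)}-\tau_\beta.$$

Take $N=\lceil\kappa l^2/\ln^2l\rceil$ and $M=N-n$, so that $\eta^2=\Theta(\ln^6l/l)$. For a candidate residual $V$, put $x:=\mathrm{col}(v,r)$ and

$$\hat\Gamma_j:=\frac1M\sum_{t\in\mathcal I}x(t)x(t-j)^\top,\qquad g_V:=\hat\Gamma_0-I+\sum_{j=1}^n\big(\hat\Gamma_j\xi^j+\hat\Gamma_j^\top\xi^{-j}\big),$$

$$S(V):=\frac1M\sum_{t\in\mathcal I}|v(t)|^2-\frac12\|g_V\|_2^2.$$

With the deterministic threshold $\vartheta:=\mathbb ES(W)+\tau\sqrt{2m_w/M}$, define

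$$\mathcal W:=\{V:\ \|g_V\|_\infty\le\eta,\ \ S(V)\le\vartheta\}. \tag{9}$$

This set does not depend on the plant. Its first constraint is a whiteness test in the spirit of [10]. Its second constraint bounds a second-order approximation of the logarithm of the innovation variance.

**Theorem IV.6.** *Let Assumptions III.1 and III.2 hold, and let $L$ be any fixed controller which stabilizes $R$. For all sufficiently large $l$, the set (9) satisfies $\mathbb P(W\notin\mathcal W)\le\alpha$. Moreover, with probability at least $1-\beta$, the controller $L$ stabilizes every $R'\in\Sigma$, and*

$$\|H_{R',L}-H_{R,L}\|_\infty=\tilde O(l^{-1/2})\quad\text{uniformly over }R'\in\Sigma.$$

In particular, the worst-case $H_\infty$ and $H_2$ performance of $L$ over $\Sigma$ approaches its performance on the plant.

*Proof of Theorem IV.6:*

*Step 1: the true disturbance.* Let $\Gamma^+:=\Gamma_0+2\sum_{j=1}^n\Gamma_j\xi^j$. Since $g_W=\frac12(\Gamma^++(\Gamma^+)^*)$, estimate (5) shows that $\|g_W\|_\infty\le\eta$ and $\|\Gamma\|_\infty\le\eta$ with probability tending to one.

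Regard $\|g_W\|_2^2$ as a function of $\mathbf e:=\mathrm{col}(e(0),\dots,e(N-1))$. Its derivative in a direction $\dot e$ is

$$\frac2M\sum_{t\in\mathcal I}\Big(\dot e(t)^\top(\Gamma^+e)(t)+e(t)^\top(\Gamma^+\dot e)(t)\Big).$$

Its gradient therefore has norm at most $4\|\Gamma^+\|_\infty|\mathbf e|/M$. The Poincaré inequality, the Cauchy–Schwarz inequality and (5) give $\operatorname{Var}\|g_W\|_2^2=O(\eta^2/M)=o(1/M)$. By the central limit theorem for the energy of $w$,

$$\sqrt{M/(2m_w)}\,\big(S(W)-\mathbb ES(W)\big)\to\mathcal N(0,1)$$

in distribution. Hence $\mathbb P(W\in\mathcal W)\to\Phi(\tau)>1-\alpha$.

Choose $\varepsilon>0$ with $\tau-(1-\varepsilon)\sqrt{\kappa/(2m_w)}<-\tau_\beta$. The event

$$\vartheta-S(W)\le(1-\varepsilon)\frac{\ln l}l \tag{10}$$

then has limiting probability greater than $1-\beta$.

From now on we assume (6), (10), the two bounds on $g_W$ and $\Gamma$, and the conclusions of Lemma IV.5. The remaining argument is deterministic and uniform over $R'\in\Sigma$.

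Fix such a model. The first constraint in (9) implies the hypothesis of Lemma IV.5 *iii)*. In Steps 2–5, $\Psi$, $\Delta$ and $V$ denote the truncated objects. By (6), their delayed signals have bounded mean squares on $\mathcal I$. Truncation thus changes each $\hat\Gamma_j$ by $O(l^{-10})$, and both constraints in (9) still hold up to $O(l^{-9})$.

*Step 2: the coefficients are small.* The left side of (8) equals

$$S(V)-S(W)+\tfrac12\|g_V\|_2^2-\tfrac12\|g_W\|_2^2,$$

which is at most $O(\eta^2)$ by (9) and (10). The right side is at least $(1-\eta)\|\Delta\|_2^2-O(\eta)\|\Delta\|_2$. Therefore

$$\|\Delta\|_2=\tilde O(l^{-1/2}),\qquad\|\Psi\|_\infty\le1+\sqrt{n+1}\,\|\Delta\|_2=\tilde O(1). \tag{11}$$

*Step 3: $\Psi$ is nearly all-pass.* Put $s:=\Psi\Psi^*-I$ and $Y:=g_V-g_W-s$. Then $Y=Y^*$ is supported on the powers $|j|\le n$. For $0\le j\le n$,

$$Y_j=\mathcal E(\Psi,\xi^j\Psi)-\mathcal E(I,\xi^jI)=\mathcal E(I,\xi^j\Delta)+\mathcal E(\Delta,\xi^j\Psi).$$

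Let $Y_+:=\sum_{j=0}^nY_j\xi^j$. Multiplying on the right by $Y_j^\top$, taking traces and summing gives

$$\|Y_+\|_2^2=\langle\Gamma,Y_+\Delta\rangle+\operatorname{tr}\mathcal E(\Delta,Y_+\Psi)\le\eta\,(1+\|\Psi\|_\infty)\|\Delta\|_2\|Y_+\|_2.$$

Here the first term is bounded using $|\operatorname{tr}(\Gamma\Delta^*Y_+^*)|\le\|\Gamma\|_\infty\|\Delta\|_F\|Y_+\|_F$ on the circle, and the second using (6). Thus $\|Y\|_2=\tilde O(l^{-1})$, and

$$\|s\|_\infty\le\|g_V\|_\infty+\|g_W\|_\infty+\sqrt{2n+1}\,\|Y\|_2=\tilde O(l^{-1/2}). \tag{12}$$

*Step 4: overfitting cancels.* We have $s=\Delta+\Delta^*+\Delta\Delta^*$ and $|\langle\Delta\Delta^*,g_W\rangle|\le\eta\|\Delta\|_2^2$. Expanding $g_V=g_W+s+Y$ gives

$$\tfrac12\|g_V\|_2^2-\tfrac12\|g_W\|_2^2=\tfrac12\|s\|_2^2+2\langle\Gamma,\Delta\rangle+\tilde O(l^{-3/2}).$$

Subtract this from (8), and use (6) and $\int\operatorname{tr}s=\|\Delta\|_2^2$. We obtain

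$$S(V)-S(W)=\int\operatorname{tr}\big(s-\tfrac12s^2\big)+\tilde O(l^{-3/2})=\int\ln|\det\Psi|^2+\tilde O(l^{-3/2}). \tag{13}$$

The last equality is the Taylor expansion of $\ln\det(I+s)$, with the remainder bounded by (12).

*Step 5: $\Psi$ is close to the identity.* By (12), $\det\Psi$ has no zero on the unit circle. Suppose that $\det\Psi(a)=0$ with $|a|<1$. Since $\det\Psi(0)=1$, we have $a\ne0$, and $s(a)$ has the eigenvalue $-1$. The maximum principle for the polynomial $\xi^ns(\xi)$ gives $|a|^n\le\|s\|_\infty$. By Jensen's formula and (12),

$$\int\ln|\det\Psi|^2\ge2\ln\frac1{|a|}\ge\frac2n\ln\frac1{\|s\|_\infty}\ge(1-o(1))\frac{\ln l}l.$$

For large $l$ this contradicts (9), (10) and (13). Hence $\Psi^{-1}$ is stable, and $\|\Psi^{-1}\|_\infty\le2$ by (12).

In the identity $\Psi^*=\Psi^{-1}+\Psi^{-1}s$, the first term on the right has no negative powers. So $(\Delta-\Delta(0))^*$ is the part of $\Psi^{-1}s$ with powers $-n,\dots,-1$. Extracting this part is convolution with a shifted Dirichlet kernel, whose $L^1$ norm is $O(\ln n)$. With (11) and (12), we conclude that

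$$\|\Delta\|_\infty=\tilde O(l^{-1/2}). \tag{14}$$

*Step 6: the closed loop.* We return to the untruncated $\Delta$, which also satisfies (14). Put

$$H_0:=H_{R,L},\qquad J:=\mathrm{diag}(B_w^\dagger,\sigma_r^{-1}I)\,\mathrm{col}(R,L_e).$$

From $RH_0=(B_w\ \ 0)$ we get $HJH_0=H_0$. Lemma IV.5 *ii)* then gives

$$\mathrm{col}(R',L)H_0=\mathrm{diag}(B_w,I)(I+\Delta JH_0).$$

Thus $H_{R',L}=H_0(I+\Delta JH_0)^{-1}$. Since $JH_0$ is fixed and stable, (14) and the Neumann series finish the proof. ∎

### D. The energy bound and a common storage function

As in [1], let $\chi(t)$ collect the previous $l$ outputs and inputs. Let $\mathcal X$ be the subspace of states $\chi$ that the plant can reach from rest. Consider the QMI

$$\mathcal W:=\{V:\ VV^\top\preceq(N+\kappa_2\sqrt N)I\},\qquad\kappa_2^2:=\frac{4m_w(m_w+1)}{\min(\alpha,\beta)}. \tag{15}$$

**Theorem IV.7.** *Let Assumptions III.1 and III.2 hold. Let a fixed controller $L$ stabilize $R$, with $H_\infty$ norm $\gamma_0<\gamma$ on the channel $w\to z$. There is a constant $\kappa_1$ such that, for $N=\lceil\kappa_1l^2\rceil$ and all large $l$, the set (15) is adequate. Moreover, with probability at least $1-\beta$, one positive definite quadratic storage function on $\mathcal X$ certifies strict dissipativity with supply $\gamma^2|w|^2-|z|^2$ for the loops of $L$ with all $R'\in\Sigma$.*

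*Proof of Theorem IV.7:* Take $M=N$ and $\kappa_1\ge1$. The implied constants below do not depend on $\kappa_1$.

Since $\mathbb E\|WW^\top-NI\|_F^2=m_w(m_w+1)N$, we have $\|WW^\top-NI\|\le\kappa_2\sqrt N$ except with probability $\min(\alpha,\beta)/4$. In particular, $\mathbb P(W\notin\mathcal W)\le\alpha$. By Lemma IV.4, $\|\Gamma\|_2^2=O(l/N)$ except with probability $\beta/4$. Assume these two bounds, (6), and the conclusions of Lemma IV.5.

For $R'\in\Sigma$, the left side of (8) is at most $O(N^{-1/2})$. Hence $\|\Delta\|_2^2=O(l/N+N^{-1/2})$, with or without truncation. So $\|\Delta\|_2\le\delta$ on $\Sigma$, where $\delta\sqrt l=O(\kappa_1^{-1/4})$. From here on, $\Delta$ is untruncated.

Write $\psi:=\mathrm{col}(\chi,u)=\mathcal He$. The rows of $\mathcal H$ belong to $\mathcal F$. The covariance $\Omega:=\sum_j\mathcal H_j\mathcal H_j^\top$ has image $\mathcal X\times\mathbb R^m$, because a suitable $r$ produces any input sequence from rest.

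For $R'\in\Sigma$ there is a constant matrix $\Xi$ with $(R'-R)\,\mathrm{col}(y,u)=\Xi\psi$. Lemma IV.5 *ii)* gives $\Xi\mathcal H=(B_w\ \ 0)\Delta$. With $\Upsilon:=B_w^\dagger\Xi$ we thus have $\|\Upsilon\Omega^{1/2}\|_F=\|\Delta\|_2\le\delta$. On $\mathcal X\times\mathbb R^m$ it follows that

$$\Xi\psi=B_w\Upsilon\psi,\qquad|\Upsilon\psi|\le|\nu|,\qquad\nu:=\delta(\Omega^\dagger)^{1/2}\psi. \tag{16}$$

For each real unit row $a$, the row $a(\Omega^\dagger)^{1/2}\mathcal H\in\mathcal F$ has $\|\cdot\|_2$ norm at most one. By (7), $\|(\Omega^\dagger)^{1/2}\mathcal H\|_\infty=O(\sqrt l)$. In the loop of the plant with $L$ we have $\psi=\mathcal HJH_0\,\mathrm{col}(w,0)$, with $J$ and $H_0$ as in Step 6 above. The gain from $w$ to $\nu$ is therefore at most a positive number $\varepsilon=O(\kappa_1^{-1/4})$.

For large $l$, this loop and its outputs are realized with state $\chi$, and the realization is stable on $\mathcal X$. The squared gain from $w$ to $\mathrm{col}(z,\varepsilon^{-1/2}\nu)$ is less than $\gamma_1^2:=\gamma_0^2+2\varepsilon$. The bounded real lemma [1, Remark II.1] provides a positive definite quadratic form $P$ on $\mathcal X$ such that, with $\chi^+$ the next state,

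$$P(\chi^+)-P(\chi)+|z|^2+\varepsilon^{-1}|\nu|^2<\gamma_1^2|w|^2\qquad\text{for }(\chi,w)\ne0.$$

By (16), the model $R'$ with disturbance $v$ makes the same transition as the plant with $w=v-\Upsilon\psi$. In particular, it leaves $\mathcal X$ invariant. Its performance output is $z'=z+\tilde D\Upsilon\psi$. With $a_1:=1+\sqrt\varepsilon$ and $a_2:=1+1/\sqrt\varepsilon$,

$$|z'|^2\le a_1|z|^2+a_2\|\tilde D\|^2|\nu|^2,\qquad|w|^2\le a_1|v|^2+a_2|\nu|^2.$$

Consequently, for $(\chi,v)\ne0$,

$$a_1P(\chi^+)-a_1P(\chi)+|z'|^2<a_1^2\gamma_1^2|v|^2+\big(a_2\|\tilde D\|^2+a_1a_2\gamma_1^2-a_1/\varepsilon\big)|\nu|^2.$$

Choose $\kappa_1$ so large that $a_1\gamma_1<\gamma$ and the bracket is negative. Then $a_1P$ is the required storage function, and setting $v=0$ shows stability. ∎

By Lemma IV.5 *i)*, the recorded vectors $\psi(t)$ span $\mathcal X\times\mathbb R^m$. The certificate just obtained is therefore statement *i)* of [1, Theorem IV.1]. It is shown there to be equivalent to an LMI when the recorded output channels are linearly independent.

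Since $k/l\to1$, Theorems IV.2, IV.6 and IV.7, with $L=L_e$, give the following answer to Problem III.3.

**Corollary IV.8.** *Under Assumptions III.1 and III.2,*

$$\kappa_0\le\liminf_{l\to\infty}\frac{N_{\rm all}(l)\ln^2l}{l^2}\le\limsup_{l\to\infty}\frac{N_{\rm all}(l)\ln^2l}{l^2}\le m_w\kappa_0.$$

*If $2\alpha+\beta<1$, then also $N_{\rm cvx}(l)=\Theta(l^2)$.*

For $m_w=1$ the limit exists. It depends neither on the plant nor on the signal-to-noise ratio.

## V. EXAMPLE

We evaluate the bounds on the plant used in [1, Section V]:

$$A(\xi)=\begin{pmatrix}1&-\xi\\-\xi^2&1-\xi+\xi^2\end{pmatrix},\quad B(\xi)=\begin{pmatrix}2\xi&0\\\xi-\xi^2&\xi-\xi^2\end{pmatrix},\quad B_w=\begin{pmatrix}0\\\sigma\end{pmatrix}.$$

Here $l_0=2$, $m_w=1$, and the noise level $\sigma>0$ is arbitrary. The matrix $R(\xi)$ has full row rank for every $\xi$, so Assumption III.2 can be met by a stabilizing $L_e$. For $\alpha=\beta=0.05$, Corollary IV.8 gives

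$$N_{\rm all}(l)\sim\kappa_0\,\frac{l^2}{\ln^2l},\qquad\kappa_0\approx21.6.$$

The remaining bounds hold for every $l>2$ and every input. A convex disturbance model needs $N\ge0.237\,(l-2)^2$. The record length $N=32$ of [1] is therefore insufficient for $l\ge14$, however small $\sigma$ is.

The energy bound in [1] includes a margin of $1.35$. If an arbitrary adequate set must also cover, with probability $0.95$, a disturbance whose variance is larger by this factor, then $N\ge0.0225\cdot1.35^{\,l-2}$. This exceeds $10^6$ at $l=62$.

## VI. CONCLUSIONS

In this paper we have quantified the cost of an overestimated lag under white Gaussian disturbances. In a stable experiment with white Gaussian excitation and known noise covariance, the $H_\infty$ setting of [1] needs of the order of $l^2$ samples, and no convex disturbance model improves this order. Arbitrary sets improve it by a factor of exact order $\ln^2l$. The leading constant is determined for scalar disturbances, and up to the factor $m_w$ otherwise.

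The nonconvex result is asymptotic, and it establishes informativity without providing an efficient synthesis algorithm. The lower bounds do not cover sets built from the measured outputs, procedures which first estimate the lag, or non-Gaussian disturbances.
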